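# Persistent Qualification Rate Disparities: An Exact Criterion under Equalized Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups that differ only in their initial qualification rates can remain unequal under a classifier that ignores group membership. Raab and Liu (2021) showed this for one population response (the replicator equation), one policy (exact Bayes-optimal retraining), and trajectories that converge to an interior equilibrium. We determine exactly when disparity persists for a general class of smooth monotone responses, every initial state, and all policies satisfying equalized odds, without assuming convergence. Each response has a *critical spread*: some such policy removes disparity in the interior of the state space if and only if the initial spread is smaller. All disparities persist if and only if an explicit differential inequality holds.

Among natural imitation rules, the replicator equation is a borderline case. If agents consult finitely many peers, sampling noise in retraining turns any initial disparity into complete polarization. If they instead revise their strategies only occasionally, the same noise produces equality. Finally, we prove the conjecture of Raab and Liu that weak inter-group exchange yields long-term fairness in their model, and we show that its conclusion fails when both peer samples and training samples are finite.

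## 1 Introduction

A classifier that allocates loans or jobs changes the incentive to become qualified, and so changes the population it will later classify. A constraint such as equalized odds [1] governs each round of decisions. *Long-term fairness* asks whether the qualification rates of different groups eventually agree.

Raab and Liu [2] showed that the first does not imply the second, even between structurally identical groups. In their model, qualification spreads by imitation within isolated groups according to the replicator equation, and a group-blind Bayes-optimal classifier is retrained in each round. Their main result [2, Theorem 10] says that a trajectory converging to an interior equilibrium is free of disparity in the limit only if it was so initially. The argument linearizes the system at the limit. It gives no bound on the remaining disparity and does not cover oscillating trajectories, other classifiers, or other forms of imitation.

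### 1.1 Our contributions

Our first contribution is a necessary and sufficient condition for persistence (Theorem 1). For each response law and initial state, it determines whether some equalized-odds policy removes disparity, and which equal interior states can be limits.

Our second contribution is to classify concrete imitation rules. If agents copy the apparently most successful of $m$ peers, no equalized-odds policy ever reduces a log-odds gap. This gives an explicit lower bound on disparity at all times (Theorem 2). If only a fraction $\alpha$ of agents revise in each round, there is a sharp transition at $(m-1)(1-\alpha)=1$ for fitness-proportional copying under weak selection (Theorem 3).

Our third contribution concerns retraining. With exact retraining, the theorem of [2] extends to every response law in our class, except at one eigenvalue where it can fail (Theorem 4). With noisy retraining, the two sides of the transition lead almost surely to polarization and to equality, respectively (Theorem 5).

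Lastly, we settle the exchange conjecture of [2, Section 5] (Theorem 6) and bound the differential treatment needed to close a gap (Theorem 7).

### 1.2 Related work

The setting descends from Coate and Loury [3]. Mouzannar et al. [4] and Zhang et al. [5] study equality under particular myopic policies, with responses given by selection rates or Markov transitions. Later work designs long-term fair policies [6, 7]. In particular, Yin et al. [6] prove regret bounds for an online learner and simulate it on the model of [2]. Pokharel et al. [8] study randomness in finite symmetric populations. In their model disparities dissipate unless the leading group receives an additional advantage. Our polarization result needs no such advantage.

Falniowski and Mertikopoulos [9] show that discrete models sharing the replicator equation as their continuous limit can behave very differently within one population. We find such a sensitivity in the gaps between populations. Como et al. [10] study continuous-time imitation on community networks and prove convergence to balanced states for potential games on undirected networks. Theirs is the closest result to our Theorem 6(a), which permits directed exchange and arbitrary payoff sequences in discrete time.

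Several ingredients are classical. The replicator equation translates log-odds by the usual quotient rule [11]. The inequality behind Theorem 2 has the form of the Moore–Shannon inequality for relay networks [12], and we prove it by a standard total-positivity argument [13]. Theorem 6(a) uses the contraction of products of stochastic matrices [14]. That a common input can synchronize or separate identical systems is familiar in physics [15] and in the study of random homeomorphisms of the line [16].

## 2 Formulation

*Proofs are collected in Appendix B.*

We retain the population of [2] and its running example, a bank lending to isolated communities. There are $n\ge2$ **groups** with population shares $\mu_g>0$. An agent has a group $G$, a label $Y\in\{0,1\}$ (ability to repay) and a feature $X\in\mathbf R$ (credit score), and receives a decision $\hat Y\in\{0,1\}$. The **state** $\mathbf s$ lists the qualification rates $s_g=\Pr(Y=1\mid G=g)\in(0,1)$. Write
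$$\bar s=\sum_g\mu_gs_g,\qquad s^+=\max_g s_g,\qquad s^-=\min_g s_g,\qquad D=(s_1-s_2,\dots,s_{n-1}-s_n).$$
Disparity is measured in [2] by $\|D\|_p$, $p\ge1$. It satisfies
$$(n-1)^{1/p-1}(s^+-s^-)\le\|D\|_p\le(n-1)^{1/p}(s^+-s^-).\tag{1}$$

**Assumption 1.** Given $Y=y$, the feature has a positive, differentiable density $q_y$, shared by all groups, with $(q_1/q_0)'>0$. For fixed payoffs $U_{y\hat y}\ge0$, the **fitnesses**
$$W_y^g=\sum_{\hat y}U_{y\hat y}\Pr(\hat Y=\hat y\mid Y=y,G=g)$$
are positive under every decision rule used.

We call $\theta_g=\log(W_1^g/W_0^g)$ the **selection intensity** in group $g$.

### 2.1 Time-dependence

A **policy** chooses a decision rule at each time $t=0,1,\dots$. It may be randomized and may depend on the entire history. An **EO policy** satisfies equalized odds in every round: $\Pr(\hat Y=1\mid Y=y,G=g)$ does not depend on $g$. All groups then share one intensity $\theta[t]$. By Assumption 1, group-blind policies are EO policies.

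**Assumption 2.** The permitted intensities form an interval $\Theta$ with $0$ in its interior. Each is realized by a group-blind rule.

If $W_1-W_0$ can take both signs, $\Theta$ may be the set of all attainable intensities. A smaller interval describes a bank with less discretion. We use realizability only to construct policies, never for lower bounds.

The **Bayes rule** for a believed qualification rate $b$ accepts when $X>\phi(b)$, where
$$q_1(\phi)/q_0(\phi)=\xi(1-b)/b.$$
Here $\xi>0$ is fixed by the bank's utilities, and $\phi=\pm\infty$ if there is no solution [2, Theorem 1]. Let $\vartheta(b)$ be the resulting intensity, assumed to lie in $\Theta$ whenever this rule is used. The classifier of [2] is the policy $\theta[t]=\vartheta(\bar s[t])$.

### 2.2 Response laws

**Assumption 3.** Each group evolves by $s_g[t+1]=F(s_g[t],\theta_g[t])$. The **response law** $F:(0,1)\times\Theta\to(0,1)$ is $C^2$ and, for some constant $C$,
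$$F(s,0)=s,\qquad \partial_sF>0,\qquad\partial_\theta F\ge0,\qquad 0<a(s):=\partial_\theta F(s,0)\le Cs(1-s).$$

Thus the fitter strategy spreads, and it spreads slowly when nearly everyone behaves alike. Under an EO policy the strict order of the groups is preserved.

**Example (sampling and inertia).** In each round a fraction $\alpha\in(0,1]$ of agents revise. Each samples $m\ge2$ members of their own group and copies one, with probability proportional to fitness:
$$F_{m,\alpha}(s,\theta)=(1-\alpha)s+\alpha\,\mathbb E\left[\frac{Je^\theta}{Je^\theta+m-J}\right],\qquad J\sim\mathrm{Bin}(m,s).\tag{2}$$
For $m=\infty$, replace $J/m$ by $s$. These laws satisfy Assumption 3 with $a(s)=\kappa s(1-s)$, where $\kappa=\alpha(1-1/m)$. The **replicator equation** of [2] is $F_{\infty,1}$.

## 3 Dynamics

We use the coordinate in which weak selection moves all groups at the same speed. Let $H'=1/a$. By Assumption 3, $H$ maps $(0,1)$ onto $\mathbf R$. For the laws (2), $H=\kappa^{-1}\operatorname{logit}$, where $\operatorname{logit}s=\log\frac{s}{1-s}$. Put
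$$z_g=H(s_g),\qquad f_\theta(z)=H\big(F(H^{-1}(z),\theta)\big).$$

**Definition 1.** The **spread** of a state is $R=H(s^+)-H(s^-)$. The **stretch** of the response law is
$$\rho(s,\theta)=\frac{a(s)\,\partial_sF(s,\theta)}{a(F(s,\theta))}=f_\theta'(H(s)).$$
A number $d>0$ is a **barrier** if $f_\theta(z+d)-f_\theta(z)\ge d$ for all $z\in\mathbf R$ and $\theta\in\Theta$. The **critical spread** $d^\star\in[0,\infty]$ is the infimum of the barriers.

**Theorem 1 (exact criterion).** *Suppose Assumptions 1–3 hold and $D[0]\ne0$.*

*(a) We have $d^\star=0$ if and only if $\rho\ge1$ on $(0,1)\times\Theta$. In that case every gap $|z_g-z_h|$ is nondecreasing in time under every EO policy.*

*(b) If $R[0]\ge d^\star$, there is $d>0$ such that $R[t]\ge d$ for all $t$ and all EO policies. If $R[0]<d^\star$, some group-blind policy gives $D[t]\to0$ while the state stays in a compact subset of $(0,1)^n$.*

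*(c) Let $s^*\in(0,1)$. Some EO policy gives $\mathbf s[t]\to(s^*,\dots,s^*)$ if and only if $R[0]<d^\star$ and every neighborhood of $(s^*,0)$ contains a point at which $\rho<1$.*

If $R\ge d$ and $\bar s\in[\delta,1-\delta]$, then
$$s^+-s^-\ge\min\Big\{\delta/2,\ d\min_{[\delta/2,\,1-\delta/2]}a\Big\},$$
because $s^-\le\bar s\le s^+$. So when $R[0]\ge d^\star$, the bank can make disparity small only by making almost everyone qualified or almost everyone unqualified.

The critical spread can be finite and positive. For $z=\operatorname{logit}s$, $\Theta=[-\frac12,\frac12]$ and $f_\theta(z)=z+\theta+\theta^2\sin z$, it equals $2\pi$.

We next turn to concrete forms of imitation. Write $L_{gh}=\operatorname{logit}s_g-\operatorname{logit}s_h$ and $L=\max_{g,h}L_{gh}$.

**Definition 2.** In a **best-of-$m$ rule**, every agent samples $m\ge2$ members of their own group, observes each member's log-fitness plus noise, and copies the member with the highest observation. The noise terms are independent and have a common positive log-concave density on $\mathbf R$.

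Gaussian, logistic and Laplace noise all qualify. Gumbel noise gives $F_{m,1}$.

**Theorem 2 (persistence at all times).** *Under the replicator equation or any best-of-$m$ rule, and under every EO policy, each $|L_{gh}[t]|$ is nondecreasing. It is constant for the replicator equation. For all $t$ and $p\ge1$,*
$$\|D[t]\|_p\ \ge\ (n-1)^{1/p-1}\big(1-e^{-L[0]}\big)\,\bar s[t]\,(1-\bar s[t]).\tag{3}$$
*Hence $D[t]\to0$ if and only if $D[0]=0$ or $\bar s[t](1-\bar s[t])\to0$.*

The persistence theorem of [2] is the special case of the replicator equation, the Bayes classifier and an interior limit.

**Definition 3.** Let $T(s,\theta)=\operatorname{logit}F(s,\theta)-\operatorname{logit}s$. A law is **polarizing** if $\partial_sT\ge c\theta^2$ on $(0,1)\times\Theta$ for some $c>0$. It is **equalizing** if $\partial_sT\le-c\theta^2$ there for some $c>0$.

For the laws (2), $\rho=1+s(1-s)\partial_sT$. The polarizing ones therefore have $d^\star=0$, and the equalizing ones have $d^\star=\infty$.

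**Theorem 3 (sampling against inertia).** *Let $\Theta$ be compact.*

*(a) $F_{m,1}$ is polarizing for every finite $m$, and $F_{\infty,\alpha}$ is equalizing for every $\alpha<1$.*

*(b) For finite $m$ there is $\theta_0=\theta_0(m,\alpha)>0$ such that, when $\Theta\subseteq[-\theta_0,\theta_0]$, the law $F_{m,\alpha}$ is polarizing if $(m-1)(1-\alpha)<1$ and equalizing if $(m-1)(1-\alpha)>1$.*

The replicator equation is thus a limit of laws of both kinds.

### 3.1 Equilibrium

The policies in Theorem 1 remove disparity by repeatedly moving the threshold. Exact retraining almost never does so on the way to an equilibrium.

**Theorem 4.** *Let $\theta[t]=\vartheta(\bar s[t])$. Suppose $\phi(s^*)$ is finite and $\vartheta(s^*)=0$, and put $\lambda=a(s^*)\vartheta'(s^*)$.*

*(a) For every response law with $\lambda\ne-2$, no trajectory with $D[0]\ne0$ converges to $(s^*,\dots,s^*)$.*

*(b) If $\vartheta$ is $C^2$ near $s^*$ and $\vartheta'(s^*)<0$, there is a response law with $\lambda=-2$ under which every state near $(s^*,\dots,s^*)$ with $\bar s\ne s^*$ converges to $(s^*,\dots,s^*)$.*

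For the replicator equation, $\lambda$ is the eigenvalue computed in [2], evaluated at the equal state.

### 3.2 Stability

A bank that retrains on finite samples never stops adjusting its threshold. We ask whether a pattern of disparity withstands these adjustments.

**Assumption 4.** $\Theta$ is compact, and the EO policy satisfies $\mathbb E\big[\theta[t]^2\mid\mathcal F_t\big]\ge\sigma^2>0$ for all $t$. Here $\mathcal F_t$ is the history up to and including $\mathbf s[t]$.

**Theorem 5.** *Suppose Assumption 4 holds and $s_g[0]>s_h[0]$. Below, $C$ depends only on $F$ and $\Theta$.*

*(a) If $F$ is polarizing, then $(1-s_g[t])\,s_h[t]\to0$ almost surely, and*
$$\sum_{t\ge0}\mathbb E\big[(1-s_g[t])\,s_h[t]\big]\le\frac C{\sigma^2}\log\frac1{1-e^{-L_{gh}[0]}}.$$

*(b) If $F$ is equalizing, then $D[t]\to0$ almost surely, and*
$$\sum_{t\ge0}\mathbb E\big[s_g[t]-s_h[t]\big]\le \frac{C}{\sigma^2}L_{gh}[0].$$

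In case (a), at every late time either the better-placed community is almost fully qualified or the other is almost fully unqualified. For two groups, the gap is asymptotically the largest one compatible with $\bar s[t]$. The bound grows only logarithmically as the initial gap shrinks.

**Definition 4.** The **sample-trained classifier** draws $N\ge1$ labeled agents independently in each round. If $K$ of them are qualified, it applies the Bayes rule for $b=K/N$. When using this classifier we assume
$$U_{10}>U_{00}>0,\qquad U_{01}>U_{11}>0.\tag{4}$$

Condition (4) says that qualification pays when everyone is rejected and does not pay when everyone is accepted, so that $\vartheta(0)>0>\vartheta(1)$. The payoffs in the main simulation of [2] satisfy it.

**Corollary 5.1.** *For each law (2), the sample-trained classifier satisfies Assumption 4 on any compact $\Theta$ containing its intensities. There is $c_0>0$, independent of $\mathbf s[0]$, with $\liminf_t\mathbb E[\bar s(1-\bar s)]\ge c_0$. If the law is polarizing, then*
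$$D[0]\ne0\ \implies\ \liminf_{t\to\infty}\mathbb E\big[s^+[t]-s^-[t]\big]\ge c_0.$$

## 4 Interventions

**Universal subsidy.** Raab and Liu observe that a temporary, group-independent shift of the threshold could have a lasting effect only through nonlinear response. For their law, even nonlinear response does not help. By Theorem 2 the log-odds gaps are fixed, and together with $\bar s$ they determine the state. A population that returns to the same value of $\bar s$ returns to the same state. With any inertia, however, Theorems 1(c) and 3(a) show that group-blind policies can steer any unequal state to any equal interior state.

**Inter-group exchange.** Suppose agents in group $g$ draw role models from group $h$ with probability $M_{gh}$, where $M$ is row-stochastic. For $\alpha=1$ the update becomes
$$s_g[t+1]=F\big((M\mathbf s[t])_g,\theta[t]\big).\tag{5}$$
Raab and Liu conjectured that even weak exchange gives long-term fairness in their setting.

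**Theorem 6.** *Consider the dynamics (5).*

*(a) Let $F$ be the replicator equation, and suppose some power of $M$ has only positive entries. There are $C<\infty$ and $\gamma<1$, depending only on $M$ and $\mathbf s[0]$, such that $s^+[t]-s^-[t]\le C\gamma^t$ under every EO policy.*

*(b) Let $F=F_{m,1}$ with $m$ finite, and use the sample-trained classifier. There is $\varepsilon_0>0$ such that, whenever $\min_gM_{gg}\ge1-\varepsilon_0$ and $D[0]\ne0$,*
$$\Pr(D[t]\to0)=0\qquad\text{and}\qquad\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\big[s^+[t]-s^-[t]\big]\ge\frac{c_0}2.$$

Part (a) covers every strongly connected exchange pattern with positive diagonal, however weak its links.

**Feedback control.** Finally, we return to isolated groups and allow violations of equalized odds. Let
$$S_{gh}[t]=\sum_{\tau<t}\max\{\theta_h[\tau]-\theta_g[\tau],0\}$$
be the cumulative extra incentive given to group $h$.

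**Theorem 7.** *Let $F=F_{m,1}$ with $2\le m\le\infty$, and let $s_g[0]>s_h[0]$. Under every policy,*
$$S_{gh}[t]\le L_{gh}[0]\ \implies\ L_{gh}[t]\ge L_{gh}[0]-S_{gh}[t].$$
*Thus $L_{gh}[t]\to0$ requires $S_{gh}[\infty]\ge L_{gh}[0]$. For the replicator equation, equality is attained for all such pairs simultaneously by*
$$\theta_g[t]=\theta[t]-k\Big(\operatorname{logit}s_g[t]-\sum_j\mu_j\operatorname{logit}s_j[t]\Big),\qquad 0<k\le1,$$
*for any baseline $\theta[t]$ that keeps these intensities in $\Theta$.*

This feedback is a global counterpart of the infinitesimal control of [2, Theorem 18].

## 5 Discussion and limitations

Whether equalized odds is compatible with long-term fairness depends on second-order details of imitation. Up to a change of speed, all the laws (2) have the same continuous-time limit. Under the same sample-trained classifier, some remove every disparity and others amplify every disparity. A long-run prediction therefore needs evidence on how many peers agents consult and how often they revise.

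Our results assume binary labels, infinite groups, shared feature distributions and a smooth response to one scalar intensity. The policies constructed for Theorem 1 may be slow, and we do not optimize the classifier's utility along them. Theorem 3(b) concerns weak selection and leaves the case $(m-1)(1-\alpha)=1$ unclassified. The constants for the sample-trained classifier depend on $m$, $\alpha$ and $N$, and we have not optimized them.

## References

[1] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[2] R. Raab, Y. Liu. Unintended selection: Persistent qualification rate disparities and interventions. *NeurIPS*, 2021. arXiv:2111.01201.

[3] S. Coate, G. Loury. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*, 1993.

[4] H. Mouzannar, M. Ohannessian, N. Srebro. From fair decision making to social equality. arXiv:1812.02952.

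[5] X. Zhang et al. How do fair decisions fare in long-term qualification? arXiv:2010.11300.

[6] T. Yin, R. Raab, M. Liu, Y. Liu. Long-term fairness with unknown dynamics. arXiv:2304.09362.

[7] M. Rateike, I. Valera, P. Forré. Designing long-term group fair policies in dynamical systems. arXiv:2311.12447.

[8] G. Pokharel, D. Sen, S. Das, J. Ziani. Fixed points and stochastic meritocracies: A long-term perspective. arXiv:2510.07478.

[9] F. Falniowski, P. Mertikopoulos. On the discrete-time origins of the replicator dynamics: From convergence to instability and chaos. arXiv:2402.09824.

[10] G. Como, F. Fagnani, L. Zino. Imitation dynamics in population games on community networks. arXiv:2009.10020.

[11] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[12] E. Moore, C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

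[13] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[14] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 1981.

[15] A. Pikovsky, M. Rosenblum, J. Kurths. *Synchronization*. Cambridge University Press, 2001.

[16] B. Deroin, V. Kleptsyn, A. Navas, K. Parwani. Symmetric random walks on $\mathrm{Homeo}^+(\mathbf R)$. *Annals of Probability*, 2013.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $s_g,\ \bar s,\ s^\pm$ | Group, global and extreme qualification rates |
| $\theta,\ \Theta,\ \vartheta(b)$ | Selection intensity, its range, and its value under the Bayes rule |
| $F,\ a$ | Response law and its $\theta$-derivative at $0$ |
| $z=H(s),\ f_\theta$ | Coordinate with $H'=1/a$, and the law in that coordinate |
| $R,\ \rho,\ d^\star$ | Spread, stretch and critical spread |
| $L_{gh},\ L,\ T$ | Log-odds gap, largest such gap, and one-step change in log-odds |
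| $m,\ \alpha,\ N,\ M$ | Peers sampled, revising fraction, training sample size, exchange matrix |

## Appendix B: Proofs

### Proof of Theorem 1

Each $f_\theta$ is strictly increasing, so it suffices to follow the lowest and highest groups. We first show that they can be moved anywhere with almost no change in spread.

**Lemma 1.1.** *Let $z<z'$, $y\in\mathbf R$ and $\eta>0$. Some finite sequence of intensities carries $z$ to within $\eta$ of $y$. Throughout the sequence, the image of $z$ stays within $\eta$ of the segment joining $z$ to $y$, and the distance between the images of $z$ and $z'$ stays between $e^{-\eta}(z'-z)$ and $e^{\eta}(z'-z)$.*

*Proof.* Assume $y\ne z$, and let $I=[z-|y-z|-1,\ z'+|y-z|+1]$. Since $a$ is $C^1$, the map $(x,\theta)\mapsto f_\theta(x)$ is $C^2$. At $\theta=0$ we have $f_\theta(x)=x$ and $\partial_\theta f_\theta(x)=1$, hence $\partial_x\partial_\theta f_\theta(x)=0$. Uniformly on $I$, therefore,
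$$f_\theta(x)=x+\theta+o(\theta),\qquad f'_\theta(x)=1+o(\theta).$$

Apply $\theta=(y-z)/k$ for $k$ steps, with $k$ large. By induction on $j\le k$, the $j$th image of any $x\in[z,z']$ lies in $I$ and differs from $x+j\theta$ by at most $j\cdot o(1/k)$. The logarithm of the derivative of the $j$th iterate is also at most $j\cdot o(1/k)$ in absolute value. Both errors are below $\eta$ for large $k$. ∎

**Lemma 1.2.** *If $0<R[0]<d^\star$, arbitrarily small spreads are reachable in finitely many steps.*

*Proof.* Let $r$ be the infimum of the reachable spreads, and suppose $r>0$. Since $r\le R[0]<d^\star$, it is not a barrier. Thus $f_\theta(y+r)-f_\theta(y)<r$ for some $y$ and $\theta$. By continuity, $f_\theta(y'+r')-f_\theta(y')<r$ for all $(y',r')$ near $(y,r)$.

Reach a state whose spread is close to $r$, move its lowest group close to $y$ by Lemma 1.1, and apply $\theta$. The new spread is below $r$, a contradiction. ∎

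**Lemma 1.3.** *Suppose $f'_\theta(y)<1$. For all sufficiently small $\eta>0$, every state with $0<R\le\eta$ admits a finite sequence of intensities, called a cycle, with these properties:*

1. *The final spread is at most $e^{-\eta}R$, and all intermediate spreads are at most $2R$.*
2. *Before the last step, all groups stay within $3\eta$ of the segment joining the initial lowest point to $y$.*
3. *After the last step, all groups are within $3\eta$ of $f_\theta(y)$.*

*Proof.* Take $\eta<1/2$ so small that $f'_\theta\le e^{-2\eta}$ on $[y-3\eta,y+3\eta]$. Apply Lemma 1.1. The spread stays at most $e^\eta R\le2R\le2\eta$, so all groups end in this interval. Then apply $\theta$ once. ∎

*Part (a).* If $\rho\ge1$, then $f'_\theta\ge1$. Every $d>0$ is then a barrier, and all gaps are nondecreasing. Conversely, if barriers $d_j$ tend to $0$, dividing the barrier inequality by $d_j$ and taking the limit gives $f'_\theta\ge1$.

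*Part (b).* Suppose $R[0]\ge d^\star$. If $d^\star>0$, put $d=d^\star$, which is a barrier by continuity. If $d^\star=0$, put $d=R[0]$, which is a barrier by (a). If $R[t]\ge d$ and $z$ is the lowest coordinate at time $t$, then
$$R[t+1]\ge f_{\theta[t]}(z+d)-f_{\theta[t]}(z)\ge d.$$

Now suppose $R[0]<d^\star$. By (a), $f'_\theta(y)<1$ for some $(y,\theta)$. Fix $\eta$ as in Lemma 1.3, reach $R\le\eta$ by Lemma 1.2, and repeat cycles forever. Property 1 gives $R[t]\to0$. Properties 2 and 3 keep all coordinates bounded. Hence the state stays in a compact subset of $(0,1)^n$ and $D[t]\to0$. By Assumption 2, the policy can be group-blind.

*Part (c).* Suppose $\mathbf s[t]\to(s^*,\dots,s^*)$. Then $R[t]\to0$, so $R[0]<d^\star$ by (b).

Also $\theta[t]\to0$. Indeed, if $\theta[t]\ge\delta>0$ along a subsequence, then along it
$$s_g[t+1]\ge F(s_g[t],\delta)\to F(s^*,\delta)>s^*,$$
which is impossible. The case $\theta[t]\le-\delta$ is symmetric. If $\rho\ge1$ near $(s^*,0)$, the positive sequence $R[t]$ would therefore be eventually nondecreasing, a contradiction.

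Conversely, choose $(y_j,\theta_j)\to(H(s^*),0)$ with $f'_{\theta_j}(y_j)<1$, and tolerances $\eta_j\downarrow0$ admissible in Lemma 1.3. First reach $R\le\eta_1$ by Lemma 1.2. In phase $j$, run the cycle for $(y_j,\theta_j,\eta_j)$ at least once, and repeat it until $R\le\eta_{j+1}$. Each phase is finite. During phase $j\ge2$, all groups stay within $6\eta_{j-1}$ of the convex hull of
$$f_{\theta_{j-1}}(y_{j-1}),\qquad y_j,\qquad f_{\theta_j}(y_j).$$
These three points tend to $H(s^*)$. ∎

### Proof of Theorem 2

The replicator equation has $T=\theta$, so it preserves log-odds gaps.

For a best-of-$m$ rule with noise density $\psi$, subtract $\log W_0$ from all observations. A member with label $y$ then yields an observation with density $\psi_y(x)=\psi(x-\theta y)$ and distribution function $\Psi_y$. Put $B_s=s\Psi_1+(1-s)\Psi_0$. Conditioning on the highest observation gives
$$F=sA_1,\qquad1-F=(1-s)A_0,\qquad A_y=m\int\psi_y\,B_s^{m-1}\,dx.$$
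Each $A_y$ is a polynomial in $s$, positive on $[0,1]$, and $T=\log A_1-\log A_0$.

Let $\nu$ be the probability measure with density proportional to $\psi_0B_s^{m-1}$, and define
$$\ell=\frac{\psi_1}{\psi_0},\qquad v=\frac{\Psi_1}{\Psi_0},\qquad w=\frac{\Psi_1-\Psi_0}{B_s}=\frac{v-1}{1+s(v-1)}.$$
Differentiating gives, for $s\in[0,1]$,
$$\partial_sT=(m-1)\left(\frac{\mathbb E_\nu[\ell w]}{\mathbb E_\nu[\ell]}-\mathbb E_\nu[w]\right)=(m-1)\frac{\operatorname{Cov}_\nu(\ell,w)}{\mathbb E_\nu[\ell]}.\tag{6}$$
The expectations exist because $\psi_y|\Psi_1-\Psi_0|B_s^{m-2}\le\psi_y$.

By log-concavity, $\ell$ is monotone in $x$. The value $v(x)$ is the $\psi_0$-weighted average of $\ell$ over $(-\infty,x]$, so $v$ is monotone in the same direction. So is $w$, which is strictly increasing in $v$. For independent $x,x'\sim\nu$,
$$2\operatorname{Cov}_\nu(\ell,w)=\mathbb E\big[(\ell(x)-\ell(x'))(w(x)-w(x'))\big]\ge0.$$
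Thus $\partial_sT\ge0$, and log-odds gaps do not decrease.

Finally,
$$s^+-s^-=s^+(1-s^-)(1-e^{-L})\ge\bar s(1-\bar s)(1-e^{-L[0]}),$$
which with (1) gives (3). The last assertion follows from (3), from the preservation of $D=0$, and from the bound $s^+-s^-\le\min\{\bar s,1-\bar s\}/\min_g\mu_g$. ∎

### Proof of Theorem 3

Put $r=e^\theta$. Every law (2) has the form $F=sA_1$, $1-F=(1-s)A_0$. For finite $m$,
$$A_y=1-\alpha+\alpha\,\mathbb E\left[\frac{mr^y}{r^y+J'r+m-1-J'}\right],\qquad J'\sim\mathrm{Bin}(m-1,s).\tag{7}$$
For $m=\infty$, $A_y=1-\alpha+\alpha r^y/(1-s+rs)$. These functions are smooth and positive on $[0,1]\times\mathbf R$, so $T=\log(A_1/A_0)$ is smooth there.

*Part (b).* For $x=J/m$,
$$\frac{xe^\theta}{xe^\theta+1-x}=x+\theta x(1-x)+\frac{\theta^2}2x(1-x)(1-2x)+O(\theta^3).$$
The binomial factorial moments give
$$\mathbb E[x(1-x)]=\Big(1-\frac1m\Big)s(1-s),$$
$$\mathbb E[x(1-x)(1-2x)]=\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)s(1-s)(1-2s).$$
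The first two derivatives of logit are $1/(s(1-s))$ and $(2s-1)/(s(1-s))^2$. Substitution yields
$$T=\kappa\theta+\frac{\theta^2}2\,\kappa\Big(1-\frac2m-\kappa\Big)(1-2s)+O(\theta^3).$$
Since $T$ is smooth on $[0,1]\times\mathbf R$, we may differentiate its Taylor coefficients in $s$. Uniformly in $s\in[0,1]$,
$$\partial_sT=\frac\kappa m\big(1-(m-1)(1-\alpha)\big)\theta^2+O(\theta^3).\tag{8}$$
This proves (b).

*Part (a).* Take Gumbel noise, $\Psi_0(x)=\exp(-e^{-x})$. Then $\Psi_1=\Psi_0^r$, and a member has the highest observation with probability proportional to fitness. This best-of-$m$ rule is therefore $F_{m,1}$.

Here $v=\Psi_0^{r-1}$ and $\ell=rv$ are strictly monotone for $\theta\ne0$. By (6), $\partial_sT>0$ for $s\in[0,1]$ and $\theta\ne0$. By (8), $\partial_sT/\theta^2$ extends continuously to $\theta=0$ with a positive value. Its minimum on $[0,1]\times\Theta$ is therefore positive.

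For $m=\infty$, put $u=r-1$. Then
$$e^T=\frac{1+\alpha u+(1-\alpha)us}{1+(1-\alpha)us},\qquad\partial_sT=\frac{-\alpha(1-\alpha)u^2}{\big(1+\alpha u+(1-\alpha)us\big)\big(1+(1-\alpha)us\big)}.$$
On compact $\Theta$, the denominator is positive and bounded, and $u^2/\theta^2$ is bounded away from $0$. ∎

### Proof of Theorem 4

*Part (a).* Near $s^*$, $\phi$ is differentiable and monotone, so $\vartheta$ is differentiable. Moreover,
$$\frac{d}{d\phi}(W_1-W_0)=q_0(\phi)\left[(U_{01}-U_{00})-(U_{11}-U_{10})\frac{q_1(\phi)}{q_0(\phi)}\right]$$
changes sign at most once. Hence $\vartheta$ does not change sign within a small one-sided neighborhood of $s^*$, on either side.

Suppose a trajectory with $D[0]\ne0$ converges to $(s^*,\dots,s^*)$, and put $x_t=\bar s[t]-s^*$. No $x_t$ is zero, since the state would then freeze with $D\ne0$. As $t\to\infty$,
$$x_{t+1}-x_t=\theta[t]\,(a(s^*)+o(1))=x_t\,(\lambda+o(1)).\tag{9}$$
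Convergence excludes $|1+\lambda|>1$. If $|1+\lambda|<1$, then $x_t$ and $\theta[t]$ decay geometrically. If $\lambda=0$, then $x_t$ eventually has constant sign, so $\theta[t]$ eventually does not change sign. The first equality in (9) then bounds the tail of $\sum_t|\theta[t]|$ by a constant times a convergent telescoping sum.

Since $\lambda\ne-2$, we have shown that $\sum_t|\theta[t]|<\infty$. Near $(s^*,0)$ we have $\partial_sF\ge1-C|\theta|$. So for large $t_0$ and all $t\ge t_0$,
$$s^+[t]-s^-[t]\ge(s^+[t_0]-s^-[t_0])\prod_{\tau\ge t_0}(1-C|\theta[\tau]|)>0.$$
This contradicts convergence to an equal state.

*Part (b).* Let $\chi$ be smooth on $[0,1]$, positive in the interior, zero at the endpoints, and equal to $1$ near $s^*$. Because $\vartheta'(s^*)<0$, the equation
$$\omega(\vartheta(s^*+x))=-2x+5x^3$$
defines a $C^2$ function $\omega$ near $0$ with $\omega(0)=0$ and $\omega'(0)>0$. After shrinking this neighborhood, extend $\omega$ to a nondecreasing $C^2$ function on $\Theta$ with $\sup|\omega|$ as small as desired. For small enough $\sup|\omega|$,
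$$F(s,\theta)=s+\chi(s)\big[\omega(\theta)-\omega(\theta)^2(s-s^*)\big]$$
satisfies Assumption 3, and $\lambda=\omega'(0)\vartheta'(s^*)=-2$.

While all groups are near $s^*$, put $\omega_t=-2x_t+5x_t^3$. Then
$$x_{t+1}=x_t+\omega_t-\omega_t^2x_t=-x_t\big(1-x_t^2+O(x_t^4)\big),$$
and each $s_g-\bar s$ is multiplied by $1-\omega_t^2$. Both $|x_t|$ and $|s_g-\bar s|$ are nonincreasing, so a nearby initial state stays in this region.

If $x_0\ne0$, the recursion shows that $x_t$ is never zero and tends to zero. The product of the factors $1-x_t^2+O(x_t^4)$ therefore vanishes, which forces $\sum_tx_t^2=\infty$. Hence $\sum_t\omega_t^2=\infty$ and $s_g-\bar s\to0$. ∎

### Proof of Theorem 5

For $0<v<u<1$ and $l=\operatorname{logit}u-\operatorname{logit}v$, define
$$\Lambda(u,v)=\log\frac{u-v}{u(1-v)}=\log(1-e^{-l})<0.$$

**Lemma 5.1.** *If $F$ is polarizing and $\Theta$ is compact, there is $c'>0$ such that*
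$$\Lambda\big(F(u,\theta),F(v,\theta)\big)\ge\Lambda(u,v)+c'\theta^2\,v(1-u).$$

*Proof.* The gap $l$ increases by at least $x=c\theta^2(u-v)$. Put $x_{\max}=c\max_\Theta\theta^2$. We have $1-e^{-x}\ge x/(1+x_{\max})$ and $e^l-1=(u-v)/(v(1-u))$. Therefore
$$\frac{1-e^{-l-x}}{1-e^{-l}}=1+\frac{1-e^{-x}}{e^l-1}\ge1+\frac{c\theta^2\,v(1-u)}{1+x_{\max}}.$$
The last fraction lies in $[0,1]$. Since $\log(1+y)\ge y/2$ on $[0,1]$, we may take $c'=c/(2+2x_{\max})$. ∎

*Part (a).* Apply Lemma 5.1 to $(s_g[t],s_h[t])$ and condition on $\mathcal F_t$:
$$\mathbb E\Lambda[t+1]-\mathbb E\Lambda[t]\ge c'\sigma^2\,\mathbb E\big[(1-s_g[t])s_h[t]\big].$$
Summing over $t$ and using $\Lambda<0$ gives the stated bound. A nonnegative series with finite expectation converges almost surely, so its terms tend to zero almost surely.

*Part (b).* We have $0<L_{gh}[t+1]\le L_{gh}[t]-c\,\theta[t]^2(s_g[t]-s_h[t])$. Take expectations, sum over $t$, and conclude in the same way for each unequal pair. Equal pairs remain equal. ∎

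### Proof of Corollary 5.1

We include exchange in the next lemma for later use.

**Lemma 5.2.** *Fix a law (2) and the sample-trained classifier. There are $c_0,\varepsilon_1>0$ such that the dynamics (5) satisfy $\liminf_t\mathbb E[\bar s(1-\bar s)]\ge c_0$ for every initial state and every $M$ with $\min_gM_{gg}\ge1-\varepsilon_1$.*

*Proof.* Use $A_1$ from the proof of Theorem 3. Let $A_{\min}>0$ be its minimum over $s\in[0,1]$ and the finitely many intensities $\vartheta(K/N)$. Since $\vartheta(0)>0$, the formulas for $A_1$ give $A_1(0,\vartheta(0))>1$. Choose $\beta>1$ and then $\delta>0$ such that
$$A_1(s,\vartheta(0))\ge\beta\quad\text{for }s\le\delta/\min_g\mu_g,\qquad\gamma_0:=\frac1\beta+\frac{N\delta}{A_{\min}}<1.$$
Take $\varepsilon_1\le(1-\gamma_0)/2$, so that $\gamma_1:=\gamma_0/(1-\varepsilon_1)<1$. In every round,
$$\bar s[t+1]\ge(1-\varepsilon_1)\,\bar s[t]\,\min_gA_1\big((M\mathbf s[t])_g,\theta[t]\big).$$

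If $\bar s[t]\le\delta$, then every $(M\mathbf s)_g\le\delta/\min_h\mu_h$, and $K=0$ except with probability at most $N\delta$. Thus $\mathbb E[1/\bar s[t+1]\mid\mathcal F_t]\le\gamma_1/\bar s[t]$. If $\bar s[t]>\delta$, then $1/\bar s[t+1]\le2/(\delta A_{\min})$. Combining the two cases and iterating gives
$$\limsup_t\mathbb E\,\frac1{\bar s[t]}\le\frac2{\delta A_{\min}(1-\gamma_1)}.$$

The symmetric argument, using $A_0$ and $\vartheta(1)<0$, bounds $\limsup_t\mathbb E[1/(1-\bar s)]$, after reducing $\varepsilon_1$ if needed. Jensen's inequality now gives the result:
$$\mathbb E[\bar s(1-\bar s)]\ge\left(\mathbb E\frac1{\bar s}+\mathbb E\frac1{1-\bar s}\right)^{-1}.\qquad∎$$

For the corollary, $\Pr(K\in\{0,N\}\mid\mathcal F_t)\ge2^{-N}$. Assumption 4 therefore holds with $\sigma^2=2^{-N}\min\{\vartheta(0)^2,\vartheta(1)^2\}$. Apply Lemma 5.2 with $M$ the identity. The last claim follows from Theorem 5(a) and
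$$s^+-s^-=s^+(1-s^-)-s^-(1-s^+)\ge\bar s(1-\bar s)-s^-(1-s^+).\tag{10}$$
∎

### Proof of Theorem 6

*Part (a).* Let $o_g=s_g/(1-s_g)$. For the replicator equation, (5) reads
$$\mathbf o[t+1]=e^{\theta[t]}P[t]\,\mathbf o[t],\qquad P_{gh}=\frac{M_{gh}(1-s_h)}{\sum_jM_{gj}(1-s_j)}.$$
Each $P[t]$ is row-stochastic. The vector $\mathbf y[t]=\exp\big(-\sum_{\tau<t}\theta[\tau]\big)\mathbf o[t]$ satisfies $\mathbf y[t+1]=P[t]\mathbf y[t]$. Its minimum is nondecreasing and its maximum is nonincreasing, so $L[t]\le L[0]$.

Since $(1-s_h)/(1-s_j)=(1+o_j)/(1+o_h)\ge e^{-L}$, we have $P[t]\ge e^{-L[0]}M$ entrywise. Suppose all entries of $M^k$ are at least $\beta>0$. Every product of $k$ consecutive matrices $P[t]$ then has entries at least $\beta'=\beta e^{-kL[0]}$. Such a product multiplies $\max\mathbf y-\min\mathbf y$ by at most $1-\beta'$. The claim follows from
$$s^+[t]-s^-[t]\le1-e^{-L[t]}\le\frac{\max\mathbf y[t]-\min\mathbf y[t]}{\min\mathbf y[0]}.$$

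*Part (b).* Restrict $\Theta$ to a compact interval containing the classifier's intensities. By Theorem 3(a), $F$ is polarizing there.

Let $\varepsilon_0\le\min\{\varepsilon_1,1/4\}$, and let $u$ and $v$ be the largest and smallest entries of $M\mathbf s[t]$. They lie in $[s^-,s^+]$. Considering the rows of the two extreme groups gives
$$u-v\ge(1-2\varepsilon_0)(s^+-s^-).$$
In particular, $D[t]\ne0$ for all $t$. It also follows that
$$\Lambda(u,v)\ge\Lambda(s^+,s^-)-4\varepsilon_0,\qquad v(1-u)\ge s^-(1-s^+).$$
Write $\Lambda[t]=\Lambda(s^+[t],s^-[t])$. By Lemma 5.1,
$$\Lambda[t+1]\ge\Lambda[t]-4\varepsilon_0+c'\theta[t]^2\,s^-[t](1-s^+[t]).$$
Take expectations, sum, and use $\Lambda<0$:
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\big[s^-(1-s^+)\big]\le\frac{4\varepsilon_0}{c'\sigma^2}.$$
If also $\varepsilon_0\le c_0c'\sigma^2/8$, then (10) and Lemma 5.2 give the stated lower bound $c_0/2$.

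Let $E$ be the event $D[t]\to0$. By bounded convergence, this lower bound implies $\Pr(E)\le1-c_0/2$ from every unequal initial state. The state is a time-homogeneous Markov chain and always remains unequal, so $\Pr(E\mid\mathcal F_t)\le1-c_0/2$ for all $t$. By Lévy's zero–one law, $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely. Hence $\Pr(E)=0$. ∎

### Proof of Theorem 7

Write $F=\mathbb E[Q]$, where $Q$ is the fraction inside the expectation in (2). Then $\partial_\theta Q=Q(1-Q)$. By Jensen's inequality,
$$0\le\partial_\theta\operatorname{logit}F=\frac{\mathbb E[Q(1-Q)]}{F(1-F)}\le1.$$

Suppose $L_{gh}[t]\ge0$. Applying $\theta_g[t]$ to both groups does not reduce their gap, by Theorem 2. Changing the intensity of group $h$ to $\theta_h[t]$ raises its log-odds by at most $\max\{\theta_h[t]-\theta_g[t],0\}$. Thus
$$L_{gh}[t+1]\ge L_{gh}[t]-\max\{\theta_h[t]-\theta_g[t],0\}.$$
Since $S_{gh}$ is nondecreasing, induction gives the first assertion.

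For the replicator equation, $L_{gh}[t+1]=L_{gh}[t]+\theta_g[t]-\theta_h[t]$. The stated feedback has $\theta_h-\theta_g=kL_{gh}$. Hence $L_{gh}[t]=(1-k)^tL_{gh}[0]\to0$, and
$$S_{gh}[\infty]=\sum_{t\ge0}k(1-k)^tL_{gh}[0]=L_{gh}[0].\qquad∎$$
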